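# A Short Proof of Hunter's Theorem on Causality and Maximum Entropy Updating

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of a theorem of Hunter. The theorem concerns finitely many two-valued causes, one two-valued effect, and a prior that spreads the probability of each combination of causes evenly over the corresponding orderings of possible worlds. It says that maximum entropy updating on the probabilities of counterfactuals, one for each combination of causes, preserves the distribution of the causes and turns the given probabilities into conditional probabilities of the effect wherever these are defined. The original proof follows a sequence of updates by induction. It is shown here that the posterior need not be computed at all: one symmetry of the prior and one use of concavity suffice. The same argument covers arbitrary constraints on the joint distribution of those counterfactuals.

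**KEYWORDS:** *maximum entropy, counterfactuals, causal reasoning, Jeffrey's rule, independence*

## INTRODUCTION

Learning how an effect depends on its causes should not, by itself, change one's opinion about the causes. Pearl objected that maximum entropy updating (MAXENT) violates this principle. Hunter [1] replied that MAXENT respects it when the dependence is expressed by counterfactuals, and his reply rests on Theorem 2 of his paper.

Hunter's proof, the only published one I know, imposes the constraints one at a time. It carries three assertions about the intermediate measures through an induction and establishes new independence relations at each stage. The individual updates are justified by a theorem of Lemmer [2], and the passage from successive to simultaneous updating by results of Csiszár [3].

This paper replaces that argument with two observations: (1) under Hunter's prior, the causes are independent of all the counterfactuals taken together; and (2) MAXENT does not disturb the relative probabilities of possibilities that agree on all the counterfactuals. Each takes a few lines to prove, and the theorem follows by addition. The only outside fact needed is Jensen's inequality for a finite sum.

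Neither ingredient is new. The symmetry behind (1) appears inside the inductive step of Hunter's Lemma 1; here it is applied once, to the prior. Observation (2) is the classical connection between minimum information and Jeffrey's rule [4], for which see Williams [5] and Diaconis and Zabell [6]. The contribution is to show that nothing more is required.

The next section fixes notation for MAXENT, and the third recalls Pearl's objection. The fourth states the theorem and an extension. The final section discusses related work and the role of the prior. Proofs are in the appendix.

## MAXIMUM ENTROPY UPDATING

Let $P$ be a prior on a finite set. Call a probability measure $Q$ *admissible* if it vanishes wherever $P$ does. The entropy of an admissible $Q$ relative to $P$ can be written

$$H(Q,P)=\sum_{s:\,P(s)>0}P(s)\,\varphi\!\left(\frac{Q(s)}{P(s)}\right),\tag{1}$$

where $\varphi(u)=-u\log u$ and $\varphi(0)=0$. Any other measure has relative entropy $-\infty$. Given a set $\Gamma$ of constraints, $\mathrm{MAXENT}(P,\Gamma)$ is the admissible measure that maximizes (1) subject to $\Gamma$.

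The function $\varphi$ is strictly concave on $[0,\infty)$. Jensen's inequality therefore says that, for positive weights $\lambda_s$ summing to one,

$$\sum_s\lambda_s\varphi(u_s)\le\varphi\Big(\sum_s\lambda_su_s\Big),$$

with equality only when all the $u_s$ are equal.

## PEARL'S PUZZLE

The objection uses an example that Hunter traces to Dalkey. Let $A$, $B$, and $C$ say that Albert, Bill, and Clyde attend a party, and begin with the eight outcomes equally likely. Conjunction is written by juxtaposition and negation by a bar.

We learn that Clyde decides last and stays away if both the others come. If this is entered as $\mathrm{Prob}(C\mid AB)=0$, MAXENT makes the seven remaining outcomes equally likely. Then $A$ has probability $3/7$, but probability $1/3$ given $B$. A fact about Clyde's policy has made Albert's and Bill's decisions dependent.

Hunter's remedy is to constrain instead the probability that Clyde *would* come if the other two *were* to come. This requires a space in which such statements are events.

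## PROBABILITY MEASURES OVER COUNTERFACTUALS

Let $A_1,\dots,A_k$ be causal factors for $C$, and let $S_1,\dots,S_r$ be the $r=2^k$ combinations of their truth values. The *worlds* are the $2r$ conjunctions $S_iC$ and $S_i\bar C$. Let $\Omega$ be the set of linear orderings of the worlds.

An ordinary proposition is true at an ordering if it is true in the first world. Following Stalnaker [7], the counterfactual

$$K_i=(S_i\mathrel{\Box\!\!\rightarrow}C)$$

is true at an ordering if $C$ holds in the first world in which $S_i$ holds. Thus $K_i$ says that $S_iC$ precedes $S_i\bar C$. When $S_i$ is true, the first world in which it holds is the first world of all, so as subsets of $\Omega$

$$S_iC=S_iK_i.\tag{2}$$

Given any distribution $P$ over $S_1,\dots,S_r$, Hunter extends it to $\Omega$ by dividing $P(S_i)$ equally among the orderings at which $S_i$ is true. Call the result *Hunter's prior*.

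**THEOREM 1** (Hunter [1], Theorem 2). *Let $P$ be Hunter's prior, let $p_1,\dots,p_r\in[0,1]$, and let $\Gamma=\{\mathrm{Prob}(K_i)=p_i: i=1,\dots,r\}$. Then $Q=\mathrm{MAXENT}(P,\Gamma)$ satisfies, for every $i$,*

*(i) $Q(S_i)=P(S_i)$;*

*(ii) $Q(S_iC)=p_i\,Q(S_i)$, so that $Q(C\mid S_i)=p_i$ whenever $P(S_i)>0$.*

By clause (i), causes that start out independent remain so. Clause (ii) then fixes the posterior probability of every world. Its proviso excludes only the case in which the conditional probability is undefined.

In the party example, give probability $0$ to the counterfactual with antecedent $AB$ and probability $1/2$ to the other three. The theorem yields:

| Event | $ABC$ | $AB\bar C$ | Each of the other six worlds |
|---|---|---|---|
| Probability | $0$ | $1/4$ | $1/8$ |

The probability removed from $ABC$ has gone entirely to $AB\bar C$, and $A$ and $B$ are still independent.

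### Other Constraints and Other Priors

For each of the $2^r$ assignments of truth values to $K_1,\dots,K_r$, call the set of orderings that realize it a *cell*. A cell is a complete policy for Clyde: it says what he would do in every circumstance. The proof of Theorem 1 turns on the fact that Hunter's prior satisfies

$$P(S_i\mid E)=P(S_i)\quad\text{for every $i$ and every cell $E$.}\tag{3}$$

Since it uses little else, it also gives the following.

**COROLLARY 1.** *Let $P$ be any prior on $\Omega$ that gives every cell positive probability.*

*(a) Suppose (3) holds. Let $\Gamma$ be any constraints that concern only the probabilities of cells, and let $\varphi$ in (1) be any strictly concave real function on $[0,\infty)$. If $Q$ maximizes (1) among the admissible measures satisfying $\Gamma$, then $Q(S_i)=P(S_i)$ and $Q(S_iC)=Q(K_i)\,Q(S_i)$ for every $i$.*

*(b) Conversely, if clause (i) of Theorem 1 holds for this prior and every choice of $p_1,\dots,p_r\in[0,1]$, then (3) holds.*

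Part (a) allows some of the $p_i$ to be unknown, a case Hunter also notes. It further allows interval constraints, and constraints that link counterfactuals, such as that Clyde would respond to Albert alone just as he would to Bill alone.

## DISCUSSION

Several later works treat neighboring questions. Lukasiewicz [8] develops a remark of Hunter's into a sequential principle in which the distribution of the causes is held fixed by stipulation. Janzing [9] begins with independent uniform priors on causes and on functions from causes to effects, and conditions them separately; he notes the kinship with Hunter's solution. Those functions are the response functions of Balke and Pearl [10], and they correspond to our cells. Gresele et al. [11] observe that the maximum entropy distribution on response functions with given marginals is the product of those marginals.

The last observation suggests another route to Theorem 1: construct the product posterior, verify that it is optimal on $\Omega$, and take marginals. Even this does more than is needed. The proof below never determines the posterior probability of a cell, and the numbers $p_i$ enter only in its last line. That is why it still applies when the posterior is not a product.

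The result does depend on the prior. Hunter locates the dependence in a neutrality condition, namely that $K_i$ has probability $1/2$ given $S_jC$ and given $S_j\bar C$ whenever $j\ne i$. Corollary 1 shows that, among priors giving every cell positive probability, the exact condition is (3).

Neutrality alone is not enough. Take $r=4$ and condition the uniform measure on $\Omega$ on the event that $S_1$ is true if and only if an even number of the $K_i$ are true. Given any $S_j$ and the truth value of $K_j$, the other three truth values are uniformly distributed subject to a fixed parity, so neutrality holds. Yet updating on $p_1=\dots=p_4=1$ raises the probability of $S_1$ from $1/4$ to $1$.

## APPENDIX

**Proof of Theorem 1**

*Step 1: The prior.* In every ordering, exchange the positions of $S_jC$ and $S_j\bar C$. This permutation of $\Omega$ reverses the truth value of $K_j$ and preserves those of the other counterfactuals. It also preserves the truth value of every $S_i$, and hence preserves $P$. Such exchanges carry any cell onto any other, so $P(S_iE)$ is the same for all $2^r$ cells $E$ and equals $2^{-r}P(S_i)$. Summing over $i$ gives $P(E)=2^{-r}$, and (3) follows.

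*Step 2: The posterior.* Fix a cell $E$. By Jensen's inequality with weights $P(s\mid E)$, its contribution to $H(Q,P)$ satisfies

$$\sum_{s\in E:\,P(s)>0}P(s)\,\varphi\!\left(\frac{Q(s)}{P(s)}\right)\le P(E)\,\varphi\!\left(\frac{Q(E)}{P(E)}\right),$$

with equality only if $Q$ is proportional to $P$ on $E$. The right side is what $E$ would contribute if its mass $Q(E)$ were redistributed within $E$ in proportion to $P$. That redistribution changes no cell's probability and so preserves $\Gamma$. Since $Q$ is optimal, equality must hold. Thus $Q(s)=Q(E)P(s\mid E)$ for all $s\in E$.

*Step 3: Addition.* Steps 1 and 2 give

$$Q(S_iE)=Q(E)\,P(S_i\mid E)=Q(E)\,P(S_i).$$

Summing over all cells gives (i). Summing over the cells in which $K_i$ is true, and using (2) and (i), gives

$$Q(S_iC)=Q(S_iK_i)=Q(K_i)\,P(S_i)=p_i\,Q(S_i).\qquad\square$$

The statement of the theorem takes for granted that $\mathrm{MAXENT}(P,\Gamma)$ is well defined. To check this, give each cell the probability it would have if the $K_i$ were independent with probabilities $p_i$, and spread that probability within the cell in proportion to $P$. The resulting measure is admissible and satisfies $\Gamma$. The set of all such measures is therefore nonempty, as well as compact and convex, and the continuous, strictly concave function $H(\cdot,P)$ has exactly one maximizer on it.

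**Proof of Corollary 1** For (a), Eq. (3) is assumed in place of Step 1. Step 2 uses only that $P(E)>0$, that $\varphi$ is strictly concave, and that $\Gamma$ concerns the probabilities of cells. Step 3 is unchanged, with $Q(K_i)$ in place of $p_i$.

For (b), fix a cell $E$, and let $p_j$ be $1$ or $0$ according as $K_j$ is true or false on $E$. The constraints then say that $Q(E)=1$, so Step 2, which does not use (3), gives $Q=P(\cdot\mid E)$. Clause (i) now reads $P(S_i\mid E)=P(S_i)$. $\square$
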